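# ALMOST-SURE ORDER SELECTION AND A STEP-SIZE THRESHOLD FOR A PERFORMANCE-WEIGHTED MIXTURE OF LMS FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study which filter the LMS-Bayesian mixture of Kozat and Singer selects, how fast, and for which step sizes. For zero-mean stationary Gaussian data with a bounded spectral density and a small step size, we find the exact almost-sure exponents of the mixture weights. We also identify the selected order, apart from ties in an explicit criterion. For a Gaussian autoregression of order $w$ whose last coefficient has modulus $\kappa$, every mixture containing order $w$ selects it exponentially fast for all step sizes up to a constant times $\kappa^2/(w\log^2(ew))$. The constant depends only on upper and lower bounds for the spectrum, and not on the number of filters. The dependence on $w$ is optimal up to the logarithmic factor. Within a larger range of small step sizes, we locate the threshold at which consistency is lost. Counterexamples show that small-step consistency fails for general ergodic Gaussian data.

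*Index Terms*— Prediction, model mixture, order selection, LMS, strong consistency

## I. INTRODUCTION

In this paper, we strengthen and correct the consistency theorem given by Kozat and Singer [1] for the LMS-Bayesian algorithm, which weights LMS predictors of several orders by their past performance.

Throughout, $x(n)$, $n\in\mathbb Z$, is a zero-mean stationary Gaussian process with a spectral density $f$, and is therefore ergodic. Its covariances are $r(k)=\int fe^{ik\omega}$, where $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $r_0=r(0)>0$. With $X_p(n)=[x(n-1),\dots,x(n-p)]^T$, the predictor of order $p$ is

$$
\begin{aligned}
\hat x_p(n)&=h_p^T(n)X_p(n),\qquad e_p(n)=x(n)-\hat x_p(n),\\
h_p(n+1)&=h_p(n)+\mu e_p(n)X_p(n),
\end{aligned}\tag{1}
$$

where $\mu>0$ and $h_p(1)$ is deterministic. For $c>0$ and $l_n(p)=\sum_{t=1}^ne_p^2(t)$, the mixture is

$$
\hat x(n)=\sum_{p=1}^mu_p(n)\hat x_p(n),\qquad
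u_p(n)=\frac{\exp[-c\,l_{n-1}(p)]}{\sum_{k=1}^m\exp[-c\,l_{n-1}(k)]}.\tag{2}
$$

Theorem 1 of [1] asserts that, for variance-ergodic Gaussian data and $\mu$ in an unspecified interval, every weight except that of the minimum mean-square error (MMSE) order tends to zero in probability. Its proof is an outline that relies on an unproved variance bound.

For bounded spectra and small $\mu$, we obtain almost-sure limits with exact exponents, together with a rule for the selected order. Our main advance concerns autoregressions. There we give a consistency interval that is independent of $m$ and has nearly optimal length as a function of the true order. The high-order filters need not be stable on this interval.

Our hypotheses are narrower than those stated in [1], and some restriction is unavoidable. If the interval in [1] is read as $(0,\mu_0)$, the assertion is false even for bounded spectra. For unbounded spectra it can fail even when the MMSE order is unique.

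Section II reviews earlier work. Section III states the convergence results and then proves them. Section IV gives the counterexamples.

## II. BACKGROUND

Singer and Feder [2] used the weights (2) with RLS predictors on bounded sequences. The steady-state mean-square error (MSE) of mixtures of adaptive filters is analyzed in [3], [4]. These works compare a mixture with its constituents, whereas order selection requires ranking the constituents themselves. Accumulated least-squares prediction errors select autoregressive orders consistently [5]. The idea of using a fixed gain to enlarge the penalty on superfluous parameters appears in the work of Gerencsér and Baikovicius [6].

For a fixed order, Guo, Ljung and Wang [7] established moment stability of LMS with unbounded dependent regressors. Small-step expansions without the independence assumption appear in [8], [9], and LMS is known to be able to outperform the Wiener filter [10]. Our expansion (5) is of this classical type, and we prove it using only boundedness of $f$. Recently, Li and Wu [11] proved pathwise stability and Gaussian small-step limits in fixed dimension. They also gave dependent regressors, not jointly Gaussian, for which all stationary error moments are infinite.

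Fixed-order expansions do not show how the consistency interval scales. The energy-conservation method [12], with a separation assumption, suggests the MSE $\sigma^2/(1-\mu pr_0/2)$ for a filter of sufficient order, where $\sigma^2$ is the innovation variance. Neighboring orders then differ by about $\mu\sigma^2r_0/2$. Lemma 4 justifies this formula with an error below that spacing, for $\mu$ nearly as large as $1/p$. Lemma 5 handles all larger orders without any stability condition. To our knowledge, these lemmas and Theorems 2 and 3 are new. We borrow the energy identity from [12] and the use of triangular truncation from the analysis of successive over-relaxation [13].

## III. CONVERGENCE RESULTS FOR THE MIXTURE WEIGHTS

Let $h_p^o$ be the MMSE weight vector of order $p$, with error $\eta_p(n)$ and error variance $\sigma_p^2$. Let $w_m$ be the smallest $p\ge1$ with $\sigma_p^2=\sigma_m^2$. Put $g_p(k)=E[\eta_p(n)x(n-k)]$ and

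$$
K_p=p\sigma_p^2r_0-\frac12\sum_{j=1}^p\sum_{k\in\mathbb Z}\big[g_p^2(k)+g_p(j+k)g_p(j-k)\big].\tag{3}
$$

**Theorem 1:** *Let $f$ be bounded and fix $m$. For all sufficiently small $\mu$, the limits $J_p=\lim_nE[e_p^2(n)]$ exist and, for every $c>0$ and $p\le m$,*

$$
\frac1n\log u_p(n)\to-c\Big(J_p-\min_{k\le m}J_k\Big)\quad\text{a.s.}\tag{4}
$$

*Moreover, as $\mu\to0$,*

$$
J_p=\sigma_p^2+\mu K_p+o(\mu).\tag{5}
$$

*Hence, if $K_p$ has a unique minimizer $p^*$ on $\{w_m,\dots,m\}$, then for all small $\mu$, $u_{p^*}(n)\to1$ almost surely and exponentially fast. This holds with $p^*=w_m$ if $w_m=m$, or if $x$ is autoregressive of order at most $m$.*

Now consider an autoregression $x(n)=\sum_{k=1}^w\alpha_kx(n-k)+\varepsilon(n)$, where the innovation $\varepsilon(n)$ has variance $\sigma^2$ and $\kappa=|\alpha_w|>0$. Define

$$
\mu^*=\min_{1\le p<w}\frac{2(\sigma_p^2-\sigma^2)}{\sigma^2r_0(w-p)},\tag{6}
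$$

with $\mu^*=\infty$ if $w=1$.

**Theorem 2:** *For $\lambda,\rho\in(0,1)$ there is $\gamma=\gamma(\lambda,\rho)\in(0,1)$ with the following properties. For every Gaussian autoregression with $\lambda F\le f\le F$, every $m\ge w$ and every $c>0$, almost surely:*

*(a) If $\mu F\le\gamma/(w\log^2(ew))$, then for $w<p\le m$,*

$$
\limsup_n\frac1n\log u_p(n)\le-\frac{1-\rho}{2}\,c\mu\sigma^2r_0(p-w).
$$

*(b) If $\mu F\le\gamma\kappa/(w\log^2(ew))$, then $u_w(n)\to1$ when $\mu\le(1-\rho)\mu^*$, and $u_w(n)\to0$ when $\mu\ge(1+\rho)\mu^*$.*

*(c) If $\mu F\le\gamma\kappa^2/(w\log^2(ew))$, then $u_w(n)\to1$. If $1/(\gamma w)\le\mu F\le\gamma$, then $u_w(n)\to0$.*

*The convergence in (b) and (c) is exponentially fast.*

For fixed $\lambda$ and $\kappa$ and large $w$, part (c) determines the largest consistency interval $(0,\mu_0)$ up to a factor $O(\log^2w)$. As an example of (b), the process $x(n)=\kappa x(n-w)+\varepsilon(n)$, $w\ge2$, has $\mu^*=2\kappa^2/[\sigma^2(w-1)]$. This threshold lies in the range of (b) once $\kappa\log^2(ew)$ is small enough.

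**Corollary:** *Suppose Theorem 1 or 2 gives $u_k(n)\to1$. Then all other weights vanish in mean and in mean square. Almost surely, $\hat x(n)-\hat x_k(n)\to0$ exponentially fast, and $\sum_{t\le n}[x(t)-\hat x(t)]^2-l_n(k)$ has a finite limit. In the case of Theorem 1, also $E[x(n)-\hat x(n)]^2\to\min_pJ_p$.*

### Proof of Theorem 1

We begin with three lemmas that are uniform in the filter order, since Theorem 2 needs them in that form. Dividing $x$ by $\sqrt F$ and multiplying $\mu$ and $c$ by $F$ leaves all weights unchanged, so assume $f\le1$.

Fix $p\le P$, drop the order from the notation, and write time as a subscript. Suppose $R=E[X_tX_t^T]\succeq\lambda I$ with $\lambda>0$, and set

$$
\Lambda=\log(eP),\qquad\delta=\mu P\Lambda^2 .
$$

For a random scalar, vector or matrix, $Z=O(s)$ means that for each $q\ge1$ we have $(E\|Z\|^q)^{1/q}\le C_qs$ whenever $\delta\le\delta_q$. Here $C_q$ and $\delta_q>0$ depend only on $q$ and $\lambda$, and norms are Euclidean or operator norms. Such bounds multiply, by Hölder's inequality. Only finitely many values of $q$ are ultimately needed, and we always take $\delta$ small enough for them.

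Call a centered Gaussian sequence $y$ a *unit sequence* if its covariance operator is at most $I$. In particular, $x$ is a unit sequence. We use two standard facts about finitely many of its samples [14], [15].

- **(G1)** The $L^q$ norm of $y^TAy-E[y^TAy]$ is at most $C(\sqrt q\|A\|_F+q\|A\|)$, where $\|\cdot\|_F$ is the Frobenius norm.
- **(G2)** If $G$ is a $b$-Lipschitz function of $y$, then $Ee^{s(G-EG)}\le e^{s^2b^2/2}$. Consequently, $\operatorname{Var}G\le b^2$, and $Ee^{s(G-EG)^2}\le(1-2sb^2)^{-1/2}$ for $0\le2sb^2<1$.

Since $E|X_t|\le\sqrt p\le\frac12\mu^{-1/2}$, (G2) gives

$$
\Pr\big(|X_t|>\mu^{-1/2}+s\big)\le e^{-1/(8\mu)-s^2/2},\qquad s\ge0.\tag{7}
$$

Let $Y_t=[y_{t-1},\dots,y_{t-p}]^T$. For a time interval $B$, let $\mathbf Y=\mathbf Y_B$ be the matrix with rows $Y_t^T$, $t\in B$. We use the same notation for other sequences, and write $z_B=(z_t)_{t\in B}$.

**Lemma 1:** *For a unit sequence and $|B|=N$,*
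$$\mathbf Y^T\mathbf Y-E[\mathbf Y^T\mathbf Y]=O(\sqrt{NP\Lambda}+P\Lambda).$$

*Proof:* Set $y$ to zero outside the $N+p-1$ samples that occur in $\mathbf Y$, and sum $Y_tY_t^T$ over all $t\in\mathbb Z$. The result is a Toeplitz matrix. Its symbol at $\omega$ is the quadratic form in those samples with matrix $A_{st}=\cos((s-t)\omega)1\{|s-t|<p\}$. We have $\|A\|\le2p$ and $\|A\|_F^2\le2p(N+p)$.

The norm of a Toeplitz matrix is at most the supremum of its symbol. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree below $p$ is at most twice its maximum on a grid of $Cp$ points. Applying (G1) on this grid, with moment $q+\Lambda$, gives the stated bound for the centered Toeplitz matrix.

The rows with $t\notin B$ form two submatrices of convolutions, each by $p-1$ samples. Their symbols are Gaussian with variance at most $p$. The same grid argument bounds their norms by $O(\sqrt{P\Lambda})$, so they contribute $O(P\Lambda)$. □

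Choose $T=\lceil C_0P\Lambda\rceil$, with $C_0=C_0(\lambda)\ge1$ so large that $E\|\mathbf X^T\mathbf X-TR\|\le\lambda T/512$ when $|B|=T$.

Let $\operatorname{tri}A$ be the strictly lower triangular part of a matrix of size at most $T$. Repeated halving writes it as a sum of at most $\lceil\log_2T\rceil$ matrices, each consisting of blocks of $A$ with disjoint rows and columns. Thus $\|\operatorname{tri}A\|\le\lceil\log_2T\rceil\|A\|$. For unit sequences $y,v$, however dependent, and $|B|\le T$, it follows that

$$
\mathbf Y=O(\sqrt T),\qquad\mu\operatorname{tri}(\mathbf Y\mathbf V^T)=O(\delta).\tag{8}
$$

Put $L=\operatorname{tri}(\mathbf X\mathbf X^T)$ and $\Phi(t,s)=(I-\mu X_{t-1}X_{t-1}^T)\cdots(I-\mu X_sX_s^T)$, with $\Phi(s,s)=I$.

**Lemma 2:** $\Phi(t,s)=O(e^{-\mu\lambda(t-s)/64})$.

*Proof:* Divide the $n=t-s$ steps into blocks of length $T$ and a remainder. Using the extreme singular values of each full block, define

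$$
\Delta_B=\max\{0,\ s_{\max}(\mathbf X)-\sqrt T,\ \sqrt{\lambda T}-s_{\min}(\mathbf X)\}.
$$

Then $\Delta_B^2\le\|\mathbf X^T\mathbf X-TR\|$.

Suppose $\Delta_B^2\le\lambda T/4$. The singular values then lie in $[\sqrt{\lambda T}/2,\,2\sqrt T]$, so $\mu\|L\|\le1$ and $\mu|X_k|^2\le1$ on $B$. Run $v_{k+1}=v_k-\mu X_kb_k$, with $b_k=X_k^Tv_k$, across $B$ from an initial vector $v$. We have $(I+\mu L)b_B=\mathbf Xv$, which gives $|b_B|^2\ge\lambda T|v|^2/16$. Also $|v_{k+1}|^2\le|v_k|^2-\mu b_k^2$. The block product therefore has norm at most $e^{-\mu\lambda T/32}$.

At all other steps use

$$
\log\|I-\mu X_kX_k^T\|\le(\mu|X_k|^2-2)_+\le2\mu(|X_k|-\mu^{-1/2})_+^2 .
$$

Since every other full block has $\Delta_B^2>\lambda T/4$,

$$
\log\|\Phi(t,s)\|\le-\frac{\mu\lambda(n-T)}{32}+2\mu G^2,\qquad
G^2=\sum_B\Delta_B^2+\sum_{k=s}^{t-1}(|X_k|-\mu^{-1/2})_+^2 .
$$

Each sample occurs in at most $p$ regressors, so $G$ is $\sqrt{2p}$-Lipschitz in $x$. By (7) and the choice of $T$, $EG^2\le\lambda n/256$. Finally, $G^2\le2EG^2+2(G-EG)^2$, and $e^{4\mu(G-EG)^2}=O(1)$ by (G2). □

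Say that $z$ has *bounded power* if $z_B=O(\sqrt T)$ uniformly over intervals with $|B|\le T$. Unit sequences have bounded power.

**Lemma 3:** *Let $v,y$ be unit sequences and let $z$ have bounded power. Start*

$$
\psi_{t+1}=(I-\mu X_tX_t^T)\psi_t+\mu V_tz_t
$$

*from zero. Uniformly in the starting time, $\psi_t=O(1)$ and $Y_t^T\psi_t$ has bounded power.*

*Proof:* We first show that $(I+\mu L)^{-1}=O(1)$ for $|B|\le T$. The symmetric part of $I+\mu L$ is $I+\frac\mu2(\mathbf X\mathbf X^T-\operatorname{diag}|X_t|^2)$. Hence the inverse has norm at most 2 if $\mu|X_t|^2\le1$ throughout $B$. By (7), this condition fails with probability at most $Te^{-1/(8\mu)}$. The inverse is unit lower triangular with off-diagonal entries $-\mu X_t^T\Phi(t,s+1)X_s=O(1)$, so it is $O(T)$ in any case. Since $T\le1/\mu$, Cauchy–Schwarz gives the claim.

Let $b_t=X_t^T\psi_t$, and let $\psi$ be the state at the start of $B$. Summing increments gives

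$$
(Y_t^T\psi_t)_{t\in B}=\mathbf Y\psi+\mu\operatorname{tri}(\mathbf Y\mathbf V^T)z_B-\mu\operatorname{tri}(\mathbf Y\mathbf X^T)b_B.\tag{9}
$$

Taking $y=x$ and inverting $I+\mu L$ shows that $b_B=O(\sqrt T)$ whenever $\psi=O(1)$.

In particular, if $\psi=0$, the state after the block is $\mu\mathbf V^Tz_B-\mu\mathbf X^Tb_B=O(\mu T)$. Superposition and Lemma 2 now give

$$
\psi_t=\sum_{j\ge0}O(\mu Te^{-\mu\lambda jT/64})=O(1).
$$

Equations (8) and (9) complete the proof. □

By Lemma 2, $h_t=\mu\sum_{s<t}\Phi(t,s+1)X_sx_s$ is a stationary ergodic solution of (1), determined by the samples before $t$. Lemma 3, with the starting time sent to $-\infty$, shows that its error $e_t$ has bounded power. In particular, $J_p=Ee_t^2\le C(\lambda)$.

The actual weight vector differs from $h_t$ by $\Phi(t,1)(h_p(1)-h_1)$. This decays exponentially in $L^8$, and hence almost surely. Therefore $l_n(p)/n\to J_p$ a.s., $Ee_p^2(n)\to J_p$, and $\sup_nEe_p^4(n)<\infty$. A nonzero spectral density makes $R$ positive definite, so taking $P=m$ proves (4).

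For any solution of (1), put $\theta_t=h_t-h^o$ and $a_t=X_t^T\theta_t$, so that $e_t=\eta_t-a_t$. The energy identity is

$$
|\theta_{t+1}|^2-|\theta_t|^2=2\mu e_ta_t+\mu^2e_t^2|X_t|^2.\tag{10}
$$

For the stationary solution, the left side has mean zero. Expanding $\sigma_p^2=E(e_t+a_t)^2$ then gives

$$
J_p=\sigma_p^2+\mu E[e_t^2|X_t|^2]-Ea_t^2.\tag{11}
$$

For the rest of this proof, constants may depend on $m$. Set

$$
\xi_t=X_t\eta_t,\quad D_t=X_tX_t^T-R,\quad M=I-\mu R,\quad\bar\theta_t=\mu\sum_{i\ge0}M^i\xi_{t-1-i}.
$$

Since $\sum_kr^2(k)\le1$, Isserlis' formula shows that the centered sequences $\xi$ and $D$ have absolutely summable autocovariances. By (G1), all moment norms of Gaussian quadratic forms are comparable. Thus $\bar\theta_t=O(\sqrt\mu)$. On an interval $B$ of length $N=\lceil\mu^{-1/2}\rceil$, for $s\le t$ in $B$ or at its end,

$$
\frac1N\sum_{k\in B}D_k=O(\mu^{1/4}),\qquad\bar\theta_t-\bar\theta_s=O(\mu^{3/4}),\qquad\Phi(t,s)-I=O(\mu^{1/2}),
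$$

where the last two bounds follow by summing increments.

The difference $\theta-\bar\theta$ obeys the recursion with transition matrix $\Phi$ and input $-\mu D_t\bar\theta_t$. Freeze $\bar\theta$ at the start of each interval and replace $\Phi$ by $I$ within it. The preceding bounds show that each interval contributes $O(\mu N\cdot\mu^{3/4})$. Lemma 2 then gives $\theta_t-\bar\theta_t=O(\mu^{3/4})$. The same freezing, with stationarity, gives $E[\bar\theta_t^TD_t\bar\theta_t]=O(\mu^{5/4})$.

Consequently, $E[e_t^2|X_t|^2]\to p\sigma_p^2r_0$, because $\eta_t$ and $X_t$ are independent. Also, up to $O(\mu^{5/4})$, $Ea_t^2$ equals

$$
E[\bar\theta_t^TR\bar\theta_t]=\mu\sum_kE\big[\xi_0^T(2I-\mu R)^{-1}M^{|k|}\xi_k\big]=\frac\mu2\sum_kE[\xi_0^T\xi_k]+o(\mu).
$$

If $r_\eta$ is the autocovariance of $\eta$, Isserlis' formula gives

$$
E[\xi_0^T\xi_k]=\sum_{j=1}^p[r(k)r_\eta(k)+g_p(j+k)g_p(j-k)].
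$$

By Parseval's identity, $\sum_kr(k)r_\eta(k)=\sum_kg_p^2(k)$. Substitution in (11) proves (5), and with it the selection rule.

For an autoregression of order at most $p$, $\eta$ is white and $g_p(k)=0$ for $k\ge1$. Then $K_p=p\sigma^2r_0/2$, which increases with $p$. □

### Proof of Theorem 2

Normalize $F=1$. Then $R\succeq\lambda I$ for every order, and $\lambda(1+\sum_k\alpha_k^2)\le\sigma^2\le r_0\le1$. Write $\tau=\mu r_0/2$ and $\beta_p=\sigma_p^2-\sigma^2$. Constants $C$ depend only on $\lambda$.

We will use the following identity, which holds for any solution of (1) on an interval $B$ starting at $t$:

$$
a_B=\mathbf X\theta_t+\mu Le_B.\tag{12}
$$

**Lemma 4:** *Take $P=2w$. If $\delta$ is below a constant depending only on $\lambda$, then for all $p\le2w$,*

$$
\big|(1-\tau p)J_p-\sigma_p^2\big|\le C\big(\mu\sqrt\delta+\delta\sqrt{\beta_p}\big).
$$

*Proof:* For the stationary filter, let $\nu_t=\eta_t-\varepsilon_t$ and $d_t=\varepsilon_t-e_t=a_t-\nu_t$. Both are determined by the samples before $t$, which are independent of $\varepsilon_t$. Hence $E\nu_t^2=\beta_p$ and $\mathcal E:=Ed_t^2=J_p-\sigma^2$. Moreover, $E[e_ta_t]=\beta_p-\mathcal E-E[a_t\nu_t]$. Taking expectations in (10) yields

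$$
(1-\tau p)J_p-\sigma_p^2=\frac\mu2\operatorname{Cov}(d_t^2,|X_t|^2)-E[a_t\nu_t].\tag{13}
$$

We show that

$$
|\operatorname{Cov}(d_t^2,|X_t|^2)|\le C\Lambda\sqrt{\mathcal E},\qquad|E[a_t\nu_t]|\le C\delta\sqrt{\beta_p}.\tag{14}
$$

*First bound.* Temporarily start the filter from zero at a finite time, so that $d_t$ is a polynomial in finitely many samples. Let $\chi$ be a finitely supported real sequence with $|\chi_k|\le1$. Then $y_t=\sum_kr(t-k)\chi_kx_k$ is a unit sequence. Let a dot denote the directional derivative with respect to the data $x$, in the direction $y$. Gaussian integration by parts gives

$$
\operatorname{Cov}\Big(d_t^2,\sum_k\chi_kx_k^2\Big)=2E[d_t\dot d_t].
$$

Differentiating (1), we obtain

$$
\dot h_{t+1}=(I-\mu X_tX_t^T)\dot h_t+\mu X_t(y_t-Y_t^Th_t)+\mu Y_te_t .
$$

By Lemma 3, both $y_t-Y_t^Th_t$ and $e_t$ have bounded power. Applying that lemma again to each of the two inputs shows that $\dot e_t=y_t-Y_t^Th_t-X_t^T\dot h_t$ has bounded power. So does $\dot\varepsilon_t=y_t-\sum_k\alpha_ky_{t-k}$, which is Gaussian with variance at most $1/\lambda$. Hence $\dot d$ has bounded power, uniformly in $\chi$ and the starting time.

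Apply Cauchy–Schwarz over a block of length $T$, and then send the starting time to $-\infty$. For the stationary filter,

$$
\frac1T\sum_{t\in B}\Big|\operatorname{Cov}\Big(d_t^2,\sum_k\chi_kx_k^2\Big)\Big|\le C\sqrt{\mathcal E}.
$$

Taking real and imaginary parts extends this to complex $\chi$. If $S$ is the set of sample indices occurring in $\mathbf X_B$, then for $t\in B$,

$$
|X_t|^2=\int\Big(\sum_{j=1}^pe^{-ij\omega}\Big)e^{it\omega}\sum_{k\in S}e^{-ik\omega}x_k^2 .
$$

The Dirichlet kernel in parentheses has $L^1$ norm at most $C\Lambda$. Averaging over $t\in B$ and using stationarity proves the first bound.

*Second bound.* We may assume $p<w$, since otherwise $\nu=0$. The function $1/f$ is a trigonometric polynomial of degree $w$. Thus $f_j=\lambda\sum_{i=0}^j(1-\lambda/f)^i$ has degree at most $jw$, and $0\le f-f_j\le(1-\lambda)^jf$. By Cauchy–Schwarz in the spectral domain, linear functions of two sets of samples more than $jw$ apart have correlation at most $(1-\lambda)^j$. The same bound holds for all square-integrable functions, because the maximal correlation of two jointly Gaussian families equals their maximal linear correlation [16].

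Take $B=[0,T)$ and $Z=\mathbf X^T\nu_B$. Since $\nu_B=O(\sqrt{T\beta_p})$, equations (8) and (12) give

$$
TE[a_t\nu_t]=E[Z^T\theta_0]+O(T\delta\sqrt{\beta_p}).
$$

The vector $Z=O(T\sqrt{\beta_p})$ is centered, because $X_t$ is orthogonal to both $\eta_t$ and $\varepsilon_t$. It depends only on samples at times at least $-w$.

The increment $\theta_{-jT}-\theta_{-(j+1)T}$ equals $\mu\mathbf X_{B'}^Te_{B'}=O(\mu T)$ for the corresponding block $B'$. It depends only on samples before $-jT$. As $T\ge2w$, the correlation bound applies for $j\ge1$, and it also gives $E[Z^T\theta_{-jT}]\to0$. Telescoping yields

$$
|E[Z^T\theta_0]|\le C\mu T^2\sqrt{\beta_p}\sum_{j\ge0}(1-\lambda)^j\le CT\delta\sqrt{\beta_p}.
$$

This proves (14).

Finally, $J_p\le C$, (13) and (14) imply $\mathcal E\le\beta_p+C\delta\sqrt{\beta_p}+C\mu P$. Since $\mu\Lambda^2\le\delta$ and $\Lambda\sqrt{\mu P}=\sqrt\delta$, we get $\mu\Lambda\sqrt{\mathcal E}\le C(\mu\sqrt\delta+\delta\sqrt{\beta_p})$. Substituting back in (13) proves the lemma. □

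**Lemma 5:** *For every $p\ge w$ and every $\mu>0$,*
$$\liminf_nl_n(p)/n\ge\sigma^2(1+\tau p)\quad\text{a.s.}$$

*Proof:* Here we use the actual filter, and $O(\cdot)$ and $o(\cdot)$ are pathwise as $n\to\infty$. For any predictable sequence $z_t$, the martingale strong law [17, Lemma 2] gives

$$
\sum_{t\le n}z_t\varepsilon_t=o\Big(\sum_{t\le n}z_t^2\Big)+O(1)\quad\text{a.s.}
$$

Put $A_n=\sum_{t\le n}a_t^2$. Since $e_t=\varepsilon_t-a_t$, we have $l_n(p)=n\sigma^2+(1+o(1))A_n+o(n)$. It suffices to show that $\liminf A_n/n\ge\sigma^2\tau p$.

With $k_t=\min(|X_t|^2,H)$, the same law gives

$$
\sum_{t\le n}e_t^2|X_t|^2\ge\sum_{t\le n}(\varepsilon_t-a_t)^2k_t\ge\sum_{t\le n}\varepsilon_t^2k_t-O(1).
$$

Apply the ergodic theorem, let $H\to\infty$, and sum (10). The result is

$$
\frac{|\theta_{n+1}|^2}{2\mu}+(1+o(1))A_n\ge n\sigma^2\tau p-o(n).\tag{15}
$$

It remains to remove the first term without assuming stability. Suppose $A_n\le bn$ along a subsequence, so that also $l_n(p)=O(n)$ along it. For $B=[t,t+p)$, the square matrix $\mathbf X_B$ is almost surely invertible, since its determinant is a nonzero polynomial in a nondegenerate Gaussian vector. By (12),

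$$
|\theta_t|^2\le Z_t(|a_B|^2+|e_B|^2)
$$

for a finite stationary ergodic sequence $Z_t$.

Choose $H'$ with $\Pr(Z_t\le H')>1/2$, and fix $\phi\in(0,1)$. For large $n$, at least half of the times $t\in[\phi n,n-p]$ have $Z_t\le H'$. The sum of $|a_B|^2+|e_B|^2$ over these times is at most $p(A_n+l_n(p))=O(n)$. At one of them, therefore, $|\theta_t|$ is bounded independently of $n$. Applying (15) at $t-1$ and using $A_{t-1}\le bn$ gives $b\ge\phi\sigma^2\tau p$. Let $\phi\uparrow1$. □

We now finish the proof. With $P=2w$, we have $\delta\le6\mu w\log^2(ew)$. Lemma 4 gives

$$
J_w=\sigma^2+\sigma^2\tau w\,(1+O(\sqrt\delta)).\tag{16}
$$

For $p>w$ we have $\beta_p=0$. For $p<w$, Levinson's identity $\sigma^2=(1-\kappa^2)\sigma_{w-1}^2$ gives $\beta_p\ge\sigma^2\kappa^2$. Subtracting the estimates of Lemma 4 for $p$ and $w$, we obtain, for $p\le2w$ and $p\ne w$,

$$
(1-\tau p)(J_p-J_w)=\beta_p\,(1+O(\delta/\kappa))+\sigma^2\tau(p-w)(1+O(\sqrt\delta)).\tag{17}
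$$

Since $u_p(n+1)\le e^{-c[l_n(p)-l_n(k)]}$ for every $k\le m$, it remains to compare average losses, with $\gamma$ small.

(a) For $w<p\le2w$, (17) gives $J_p-J_w\ge(1-\rho)\sigma^2\tau(p-w)$. For $p>2w$, Lemma 5 and (16) give

$$
\liminf_n\frac{l_n(p)-l_n(w)}n\ge\sigma^2\tau(p-w-\rho w)\ge(1-\rho)\sigma^2\tau(p-w).
$$

(b) As $\kappa<1$, part (a) eliminates the orders above $w$. Both relative errors in (17) are $O(\sqrt\gamma)$. If $\mu\le(1-\rho)\mu^*$, then $\sigma^2\tau(w-p)\le(1-\rho)\beta_p$ for every $p<w$, so $J_p>J_w$. If $\mu\ge(1+\rho)\mu^*$, the minimizer in (6) has $\sigma^2\tau(w-p)\ge(1+\rho)\beta_p$, so $J_p<J_w$.

(c) The first assertion follows from (b) and $\mu^*\ge2\kappa^2/w$. For the second, the proof of Theorem 1 with $P=1$ gives $l_n(1)/n\to J_1\le C$ when $\mu\le\gamma$. Lemma 5 gives $\liminf l_n(w)/n\ge\lambda^2/(2\gamma)$, which exceeds $C$ for small $\gamma$. □

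### Proof of the Corollary

The weights converge in mean and in mean square by bounded convergence. From (1),

$$
|h_p(n+1)|\le|h_p(1)|+\mu\Big(l_n(p)\sum_{t\le n}|X_p(t)|^2\Big)^{1/2}.\tag{18}
$$

We have shown that $l_n(k)/n$ converges and that $W_n=l_n(p)-l_n(k)$ grows at least linearly for $p\ne k$. Hence, for large $n$ and a finite random constant $C'$,

$$
u_p(n+1)\,|\hat x_p(n+1)-\hat x_k(n+1)|\le C'n\sqrt{n+W_n}\,e^{-cW_n}.
$$

This decays exponentially. Since $e_k^2(n)\le l_n(k)$, both pathwise assertions follow. In Theorem 1, $|x(n)-\hat x(n)|\le\max_p|e_p(n)|$ is bounded in $L^4$, so the MSE converges by uniform integrability. □

## IV. EXAMPLES

In this section, we show that neither the criterion $K_p$ nor the boundedness of $f$ can be omitted from the selection rule of Theorem 1. All processes below are ergodic and Gaussian, so they satisfy the hypotheses of [1].

**Theorem 3:** *(a) For every $m\ge2$, there are two processes with bounded spectra, identical covariances $r(0),\dots,r(m)$, and $w_m=1$, with the following property. For all small $\mu$, $u_1(n)\to1$ a.s. for the first process and $u_m(n)\to1$ a.s. for the second.*

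*(b) For $m=2$, there are a process with an unbounded spectral density and $\sigma_2^2<\sigma_1^2$, and a number $\mu_1>0$, such that $u_1(n)$ fails to tend to zero in probability for every rational $\mu\in(0,\mu_1)$.*

*Proof of (a):* For $Q=2m+1$, $0\le a<1/3$ and $0<b<1$, take the positive bounded density

$$
f(\omega)=\Big(1+2\sum_{k=1}^ma^k\cos k\omega\Big)\sum_{j\in\mathbb Z}b^{|j|}e^{ijQ\omega}.
$$

Then $r(k)=a^{|k|}$ for $|k|\le m$. Hence $h_p^o=[a,0,\dots,0]^T$ for all $p\le m$, and $w_m=1$.

At $a=0$, $g_p=r$ is supported on multiples of $Q$. Since $0<2j<Q$, the cross products in (3) vanish, and

$$
K_p=p\,\frac{1-3b^2}{2(1-b^2)}.
$$

This increases strictly with $p$ for $b=1/2$ and decreases strictly for $b=2/3$. By continuity, the same holds for small $a>0$. Apply Theorem 1. □

*Proof of (b):* We add slow components that destabilize the second-order filter but not the first-order one.

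*Claim.* There is $\mu_1>0$ with the following property. Let $y$ be a centered stationary Gaussian sequence with spectral density at least $1/2$ and variance at most 2. Let $S$ be an independent stationary Ornstein–Uhlenbeck process with covariance $\alpha e^{-|t|}$, where $0<\alpha\le1/8$. For $\mu<\mu_1$ there is $t_0>0$ such that, for all large $N$, the data $x_t=y_t+S(t/N)$ satisfy

$$
\Pr\big(l_n(1)<l_n(2)\big)>1/2,\qquad n=\lfloor t_0N\rfloor.\tag{19}
$$

To prove the claim, put $H=\sqrt{3/(2\mu)}$. The function $t_0\mapsto E\max_{[0,t_0]}|S|$ is continuous and unbounded, so we can choose $t_0$ to make it equal to $H$. The maximum has variance at most $\alpha$, by (G2) on finite grids. It therefore lies in $[H-1,H+1]$ with probability at least $7/8$. Condition on such a path of $S$.

*The first-order filter.* We have $\log|1-\mu x_t^2|\le-\mu x_t^2+\mu^2x_t^4/2$. The right side has nonpositive mean, because $E(y_t+s)^4\le(s^2+10)E(y_t+s)^2$ and $\mu[(H+1)^2+10]\le2$ for small $\mu$. Apply the ergodic theorem to $y_t,\dots,y_t^4$ and use the uniform continuity of $S$. The sums of this bound over all subintervals of $[0,n]$ are then uniformly at most $o(N)$, almost surely. All products $\Phi$ are thus at most $e^{o(N)}$ in modulus, and $l_n(1)\le e^{o(N)}$.

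*The second-order filter.* Choose $0<t_1<t_2<t_0$ with $|S|\ge H-2$ on $[t_1,t_2]$. Put $k=\lceil t_1N\rceil$ and $k'=\lfloor t_2N\rfloor$. Given the other samples, each $x_t$ is Gaussian with variance at least $1/2$, and so has a bounded density. For $k+3\le t<k'$, Chebyshev's inequality and this density bound give, with absolute constants,

$$
\Pr\big(\mu|X_t|^2<5/2\big)\le C\mu,\qquad\Pr\big(|1-\mu|X_t|^2|\le s\big)\le C\sqrt{s/\mu}.
$$

By Cauchy–Schwarz,

$$
E\Big(\log\tfrac32-\log\big|1-\mu|X_t|^2\big|\Big)_+\le C\sqrt\mu\log(1/\mu).
$$

Since $\det(I-\mu X_tX_t^T)=1-\mu|X_t|^2$, Markov's inequality shows that, for small $\mu_1$,

$$
|\det\Phi(k',k+3)|\ge(5/4)^{k'-k-3}
$$

with probability at least $7/8$.

To see that the actual trajectory grows, regard it as a polynomial in $z=x_k$. With $a=x_{k-1}$ and $b=x_{k+1}$, three steps of (1) give

$$
h_{k+3}=\begin{bmatrix}\mu^2a[\mu b(a+b)-1]\,z^3+\text{lower powers}\\ \mu^3a(a+b)\,z^4+\text{lower powers}\end{bmatrix}.
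$$

Later regressors and targets do not involve $z$. The coefficient vectors of $z^3$ and $z^4$ in $h_{k'}$ therefore have determinant

$$
\mu^5a^2(a+b)[\mu b(a+b)-1]\,\det\Phi(k',k+3).
$$

The pair $(a,b)$ is tight in $N$ and has a uniformly bounded density. Hence the prefactor exceeds $1/N$ in modulus with probability tending to one. With probability at least $7/8-o(1)$, some coordinate of $h_{k'}$ thus has a coefficient that is exponentially large in $N$.

Consider polynomials of degree at most 4 with a coefficient of modulus at least 1. By the Remez inequality, the subset of a fixed bounded interval on which such a polynomial has modulus at most $s$ has measure tending to zero with $s$, uniformly. Since $z$ is tight and has a bounded conditional density, $|h_{k'}|$ is exponentially large with probability at least $7/8-o(1)$. By (18), so is $l_n(2)$. Fatou's lemma removes the conditioning on $S$, and $(7/8)^2>1/2$ proves the claim.

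*The construction.* Start from the density $1+\frac12\cos\omega$. List the rationals in $(0,\mu_1)$ so that each occurs infinitely often. At stage $j$, apply the claim with the $j$th rational to add an independent component such that (19) holds at some time $n_j\ge j$.

The law of finitely many samples is continuous in total variation as a function of their nonsingular covariance matrix. Choosing each new variance small enough therefore preserves all the earlier inequalities (19), also in the limit. We also keep the total added variance below $1/32$.

The limiting process has a spectral density, namely the sum of the component densities. It satisfies $r(2)r_0<1/16\le r^2(1)$, so $\sigma_2^2<\sigma_1^2$. For each listed $\mu$, $\Pr(u_1(n)>1/2)>1/2$ for infinitely many $n$. By Theorem 1, the density is unbounded. □

## V. CONCLUSION

In this paper, we found the almost-sure exponents of the LMS-Bayesian weights for Gaussian data with a bounded spectrum and small step sizes. For Gaussian autoregressions, we obtained a consistency interval that is independent of the number of filters, and located the consistency threshold within the range of Theorem 2(b). We have not evaluated the constant $\gamma$, removed the factor $\log^2(ew)$, or resolved ties among the $K_p$.
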